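# Optimal Community Recovery from Sampled Time-Decayed Line Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-decayed line graph (TDLG) of Chanpuriya et al. turns a temporal network into sparse edge and node embeddings. Their theorem says that the node embeddings distinguish the two communities of a temporal stochastic block model, but it has two restrictions. First, it concerns expected matrices, so it gives no degree at which recovery succeeds. Second, all edges of a period must have the same timestamp. We remove both restrictions and obtain the best possible thresholds. For a sampled graph, arbitrary unknown time distributions and any fixed decay scale, a linear function of the unmodified embedding achieves weak recovery down to the Kesten–Stigum threshold. When the degree grows, such functions attain the optimal error exponent and the exact recovery threshold using only $O(n)$ features. They are learned without labels in polynomial time and evaluated on held-out nodes. We also determine a signal-to-noise threshold for walks on the TDLG, which quantifies the effect of time decay at bounded degree.

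## 1 Introduction

In a temporal network, the time of an interaction can reveal community structure that the underlying static graph does not contain. Chanpuriya et al. (2023) exploit this through the line graph, in which they weight two adjacent interactions by a Gaussian function of their time difference. Averaging the rows of this matrix over the edges at each node gives a node embedding $X$. Their Proposition 4.2 shows that $X$ distinguishes the communities of a temporal stochastic block model (TSBM) when all matrices are replaced by expectations and time variances are zero. They leave sampled graphs open, and they also ask whether fewer features would suffice.

A TSBM is a block model with real edge labels, and the theory of such models sets two benchmarks. At bounded degree, Stephan and Massoulié (2020) reach the weak recovery threshold with edge weights computed from the true label distributions. At growing degree, Xu, Jog and Loh (2020) reach the optimal error exponent for unknown densities under smoothness and tail conditions. Neither result concerns $X$, which mixes each timestamp with those of neighboring edges through a fixed kernel.

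We show that a linear function of $X$ meets both benchmarks, with no knowledge of the time distributions and no regularity assumptions on them (Table 1). To our knowledge, these are the first guarantees for sampled TDLGs. We also know of no published method of any kind that reaches the bounded-degree threshold for arbitrary unknown label distributions. The main tool is an analysis of walks whose weights depend on *pairs* of consecutive edges.

| | Sampled graph | Time distributions | Optimal at degree | Concerns $X$ |
|---|---|---|---|---|
| Chanpuriya et al. | no | two point masses | — | yes |
| Stephan and Massoulié | yes | known | bounded | no |
| Xu, Jog and Loh | yes | unknown, regular | growing | no |
| **This work** | **yes** | **unknown, arbitrary** | **both** | **yes** |

*Table 1: Recovery guarantees for two communities.*

## 2 Methodology

We consider multigraphs on $[n]$ in which each edge $e$ has two distinct endpoints and a time $t_e\in\mathbb R$. Let $k_\sigma(t,t')=\exp(-(t-t')^2/2\sigma^2)$ and $k_\infty=1$. Fix a decay scale $\sigma_t\in(0,\infty)$ and write $k=k_{\sigma_t}$.

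**Definition 1 (TDLG and Mean-Edge Node Embeddings; Chanpuriya et al.).** The TDLG matrix has entries $A_{ef}=|e\cap f|\,k(t_e,t_f)$, where $|e\cap f|$ counts shared endpoints. Row $u$ of $X$ is the average of the rows of $A$ over the edges at $u$. It is zero if $u$ is isolated.

Since $X$ usually has more columns than rows, the existence of a separating hyperplane says little. We require the hyperplane to work on nodes that the learner has never seen.

Fix a slack $\varepsilon\in(0,1)$ and set $\eta=1/\lceil20/\varepsilon\rceil$. Choose a uniformly random test set $F$ of size $\eta n+O(1)$, and let $T=[n]\setminus F$ and $N=|T|$. The learner sees the graph induced on $T$, together with $n$, $\varepsilon$, $\sigma_t$ and the average degree $d$. It outputs a vector $w$ supported on the edges inside $T$. By Definition 1, the score of $u\in F$ is

$$y_u=(Xw)_u=\frac1{\deg u}\sum_{e=\{u,v\}}\psi_v(t_e),\qquad \psi_v(t)=\sum_{f\ni v}w_f\,k(t,t_f).\tag{1}$$

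Note that $\psi_v=0$ for $v\in F$.

The learner assigns the training edges independently to sets $E_0,E_1,E_2,E_3$, with probabilities $(p_0,p_1,p_2,p_3)=(\eta,1-3\eta,\eta,\eta)$. Put $D_i=p_idN/n$. Let $\phi_\sigma(t)=k_\sigma(\cdot,t)$, viewed in the reproducing kernel Hilbert space of $k_\sigma$. These are unit vectors with inner products $k_\sigma(t,t')$. Write $\phi=\phi_{\sigma_t}$.

**Definition 2 (Walk Matrix).** Given $\sigma\in(0,\infty]$ and a measurable $g:\mathbb R\to[-1,1]$, let $W(t)=g(t)\phi_\sigma(t)\phi_\sigma(t)^\top$. For distinct $a,b\in T$, let

$$Y_{ab}=\sum_{e\in E_1\text{ joining }a,b}W(t_e)-\frac{D_1}{N}\widehat C,\qquad \widehat C=\frac1{|E_0|}\sum_{e\in E_0}W(t_e).$$

With $\ell=2\lceil\log N/\log(1+\varepsilon/2)\rceil$, the $(\sigma,g)$ walk matrix has zero diagonal and entries

$$P_{uv}=\sum\operatorname{tr}\big(Y_{v_0v_1}\cdots Y_{v_{\ell-1}v_\ell}\big).$$

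The sum is over all *paths*, meaning sequences $u=v_0,\dots,v_\ell=v$ of distinct nodes of $T$.

For $(\sigma_t,1)$ and without centering, a path with edges $e_1,\dots,e_\ell$ has its TDLG weight $A_{e_1e_2}\cdots A_{e_{\ell-1}e_\ell}$, times a closing factor $k(t_{e_\ell},t_{e_1})$. Both methods below use the polynomial-time approximation of $P$ from Proposition 4.2.

**Method I (bounded degree).** Fix an efficient enumeration $g_1,g_2,\dots$ of the step functions with rational breakpoints and rational values in $[-1,1]$. For each $j\le\log N$, list every $z\in\{\pm1\}^T$ obtained by thresholding a row of the $(\infty,g_j)$ walk matrix. Let $z^\circ$ be $z$ minus its mean, and define

$$\hat h_z=\frac1{|E_2|}\sum_{e=\{a,b\}\in E_2}z_a^\circ z_b^\circ\,\phi(t_e).$$

Select the listed $z$ that maximizes $\|\hat h_z\|$. Set $w_f=(z_a+z_b)\hat h_z(t_f)$ for $f=\{a,b\}\in E_3$, and $w_f=0$ otherwise.

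**Method II (growing degree).** Let $z\in\{\pm1\}^T$ be the signs of one fixed row of the $(\sigma_t,1)$ walk matrix. A *template* is a finite family of disjoint open intervals $\Omega_i$ with rational endpoints, together with rational coefficients $\beta_i$. It defines a vector $w$ as follows. For each $i$, take a maximal matching among the edges $\{a,b\}\in E_3$ with $z_a=z_b$ and time in $\Omega_i$. Give each matched edge weight $z_a\beta_i$, and give all other edges weight zero. The value of the template is

$$\min_{x=\pm1}\widehat I_x,\qquad \widehat I_x=\frac2{ND_2}\sum_{(a,b,t)}\mathbf 1\{z_a=x\}\big(1-e^{-x\psi_b(t)}\big),$$

where the sum runs over both orientations of the edges in $E_2$.

Let $d_*=\min(d,n)$. Among the first $\log d_*$ templates of a fixed efficient enumeration, keep those with $\sum_i|\beta_i|\le\log\log d_*$. Use the first one whose value is at least $1-\eta$ times the largest value. If there is none, output $w=0$.

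## 3 Demonstrative Example

**Definition 3 (Temporal SBM).** Split $[n]$ into equal communities $U,V$, with labels $s_u=1$ on $U$ and $s_u=-1$ on $V$. There are finitely many periods. Period $i$ has a share $\omega_i>0$, a parameter $\alpha_i\in(0,1)$ and a Borel probability distribution $\pi_i$ on $\mathbb R$, where $\sum_i\omega_i=1$. It contributes three *classes* of draws:

- $\alpha_i\omega_idn/4$ pairs from $U\times U$;
- $\alpha_i\omega_idn/4$ pairs from $V\times V$;
- $(1-\alpha_i)\omega_idn/2$ pairs from $U\times V$.

These counts are taken to be integers. Pairs are independent and uniform, and each receives an independent time from $\pi_i$. Loops are discarded. Among the parameters, only $d$ may depend on $n$.

The model of Chanpuriya et al. has two equal shares, Gaussian $\pi_i$ and $d=2\Delta$. In general, define

$$\nu=\sum_i\omega_i\pi_i,\qquad \delta=\sum_i\omega_i(2\alpha_i-1)\pi_i,\qquad \theta=\frac{\mathrm d\delta}{\mathrm d\nu}.$$

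Then $\|\theta\|_\infty<1$. The times of the edges joining $a\ne b$ have mean measure

$$\frac dn(\nu+s_as_b\delta).\tag{2}$$

Recovery is governed by the two quantities

$$\chi=\int\theta^2\,\mathrm d\nu,\qquad I=1-\int\sqrt{1-\theta^2}\,\mathrm d\nu.$$

We assume $\delta\ne0$, so both are positive. For two distinct point masses, this is the earlier condition that $\alpha_1$ and $\alpha_2$ are not both $1/2$.

Consider the illustration used by Chanpuriya et al., with $\alpha_1=0.9$, $\alpha_2=0.1$ and times $\mathcal N(\mp1,1/4)$. Here $\theta(t)=-0.8\tanh4t$ and $\delta(\mathbb R)=0$, so the static graph carries no signal. Their proposition does not cover this example, because its variances are positive. We have

$$\chi\ge\Big(\int|\theta|\,\mathrm d\nu\Big)^2=\big(0.8\,\Pr(|\mathcal N(0,1)|\le2)\big)^2>0.58.$$

Theorem 4.3 therefore gives weak recovery from $X$, for large $n$, already at $\Delta=1$.

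## 4 Theoretical Discussion

We write *whp* for "with probability tending to one." Constants may depend on all fixed parameters, and running times count real arithmetic operations. For the positive results we condition on $F$ and assume that $\bar s=N^{-1}\sum_{v\in T}s_v$ satisfies $|\bar s|\le N^{-1/4}$, which holds whp.

A Gaussian has a nowhere vanishing Fourier transform. Hence, for finite $\sigma$ and any finite signed measure $\zeta$,

$$\int\phi_\sigma\,\mathrm d\zeta=0\quad\Longrightarrow\quad\zeta=0.\tag{3}$$

In the *Poisson model*, each class size is replaced by an independent Poisson variable with the same mean. Different node pairs then carry independent Poisson processes with intensity (2), and $E_0,\dots,E_3$ are independent.

**Lemma 4.1 (Transfer from the Poisson Model).** *An event concerning the training graph and the learner's randomness that holds whp in the Poisson model also holds whp in the TSBM.*

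*Proof.* A class of size $m$ has $\mathrm{Bin}(m,p)$ draws inside $T$, where $p\to(1-\eta)^2$. Represent this binomial as a Poisson variable conditioned on its sum with an independent one. Its mass at $j$, divided by that of $\mathrm{Poi}(mp)$, is

$$\frac{\Pr(\mathrm{Poi}(m(1-p))=m-j)}{\Pr(\mathrm{Poi}(m)=m)}\le\frac{e\sqrt m}{\sqrt{m(1-p)}}=O(1).$$

There are finitely many classes, and the two models agree given the counts. ∎

Our first result describes the walk matrix. Its signal and noise are the operator norms

$$\lambda=\|S\|,\quad S=\int W\,\mathrm d\delta,\qquad\qquad \rho=\|M\|,\quad M=\int W\otimes W\,\mathrm d\nu.$$

Here $\|S\|_{\rm HS}\le1$, and $M$ is positive semidefinite with trace at most $1$.

**Proposition 4.2 (Threshold for Walks on the TDLG).** *Fix $(\sigma,g)$ with $\lambda>0$, and let $q=\rho/(D_1\lambda^2)$. In the Poisson model:*

1. *If $d$ is fixed and $q\le1/(1+\varepsilon/2)$, there is $c>0$ such that whp, thresholding some row of $P$ gives $z\in\{\pm1\}^T$ with $|\langle z,s\rangle|\ge cN$.*
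2. *If $d\to\infty$ and $u$ is fixed, then whp $\operatorname{sign}P_{uv}=s_us_v$ for all but $N/\sqrt{d_*}$ nodes $v$.*
3. *If $q\ge1$, then whp over $E_0$, $\ \mathbb E[P_{uv}\mid E_0]^2=O(1/N)\,\mathbb E[P_{uv}^2\mid E_0]$.*

*Parts 1 and 2 also hold for a randomized approximation of $P$ computable in polynomial time.*

*Proof.* Write $D=D_1$ and multiply $P$ by $N/(D\lambda)^\ell$. For random variables, $\|\cdot\|_2$ denotes the $L^2$ norm.

*The mean.* Given $|E_0|$, which is $\Omega(N)$ whp, the times in $E_0$ are independent. By (2), their law is within $O(\bar s^2+1/N)$ of $\nu$ in total variation. So whp $\|\widehat C-\int W\,\mathrm d\nu\|_{\rm HS}\le N^{-1/3}$, and we condition on such an $E_0$. Then

$$Y_{ab}=\tfrac DN S_{ab}+Z_{ab},\qquad \|S_{ab}-s_as_bS\|_{\rm HS}\le N^{-1/3},$$

where the $S_{ab}$ are deterministic and the $Z_{ab}$ are independent centered Poisson integrals. Put $\lambda_+=\lambda+N^{-1/3}$, so that $(\lambda_+/\lambda)^\ell\to1$.

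For $J\subseteq[\ell]$, let $P^J$ be the path sum that uses $Z_{ab}$ at the positions in $J$ and $\frac DNS_{ab}$ elsewhere. Then $P=\sum_JP^J$ and $\mathbb EP=P^\emptyset$.

In a product of $\ell$ factors $S_{ab}$, replace the factors by $s_as_bS$ one at a time. The trace changes by at most $2\ell N^{-1/3}\lambda_+^{\ell-2}=o(\lambda^\ell)$, and it becomes $s_us_v\operatorname{tr}S^\ell$. Since $\ell$ is even, $\lambda^\ell\le\operatorname{tr}S^\ell\le\lambda^{\ell-2}$. There are $(1-o(1))N^{\ell-1}$ paths, so

$$1-o(1)\le s_us_vP^\emptyset_{uv}\le\lambda^{-2}+o(1).\tag{4}$$

*The fluctuations.* Let $|J|=j\ge1$. Call the maximal intervals of $J$ *runs*, and let $f$ count the runs containing neither $1$ nor $\ell$. By the Poisson isometry, the unnormalized contribution of one path to $P^J_{uv}$ has second moment

$$\Big(\frac DN\Big)^{2\ell-j}\int\tau(t)^2\prod_{i\in J}\big(1+s_{v_{i-1}}s_{v_i}\theta(t_i)\big)\,\nu(\mathrm dt_i).\tag{5}$$

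Here $\tau(t)$ is the trace with $W(t_i)$ at each $i\in J$ and $S_{v_{i-1}v_i}$ elsewhere. We make three estimates.

First, each $W(t)$ has rank at most one, so the trace factors. For every path,

$$\tau(t)^2\le\lambda_+^{2(\ell-j)}\prod_{i\in J}g(t_i)^2\prod_{i,i+1\in J}k_\sigma(t_i,t_{i+1})^2.$$

Second, for fixed times, the product in (5) sums over paths to at most $2N^{\ell-1}(1+|\bar s|)^\ell$. To see this, drop distinctness, bound any factor at position $\ell$ by $2$, and sum over $v_{\ell-1},\dots,v_1$ in turn.

Third, the factors $g^2$ and $k_\sigma^2$ of a run of length $i\ge2$ integrate against $\nu^{\otimes i}$ to $\langle m_0,M^{i-2}m_0\rangle\le\rho^{i-2}$, where $m_0=\int g^2\phi_\sigma\otimes\phi_\sigma\,\mathrm d\nu$. The bound $\rho^{i-2}$ also holds for $i=1$, since $\rho\le1$.

There are at most $f+2$ runs. So the sum of (5) over paths is at most

$$3N^{\ell-1}(D/N)^{2\ell-j}\lambda^{2(\ell-j)}\rho^{j-2f-4}.$$

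To handle correlations, group the paths by the assignment $\xi$ of nodes to the endpoints of the positions in $J$. This gives $P^J_{uv}=\sum_\xi Q_\xi$. Two terms $Q_\xi,Q_{\xi'}$ are orthogonal unless they involve the same set of variables $Z_{ab}$. At most $2^ff!\le(2\ell)^f$ assignments share such a set, because the $f$ interior runs can only be permuted and reversed.

Each group has at most $N^b$ paths, where $b=\ell-1-j-f$ if $J\ne[\ell]$ and $b=0$ if $J=[\ell]$. Applying Cauchy–Schwarz and normalizing, we obtain

$$\|P^J_{uv}\|_2^2\le3\rho^{-4}\Big(\frac{2\ell}{\rho^2N}\Big)^fq^j\quad(J\ne\emptyset,[\ell]),\qquad \|P^{[\ell]}_{uv}\|_2^2\le3\rho^{-4}Nq^\ell.\tag{6}$$

In parts 1 and 2, the choice of $\ell$ gives $q^\ell\le N^{-2}$. At most $\ell^{2f+2}$ sets have a given $f\ge1$, so their norms sum to $O(\ell^5/\sqrt N)$. There are $j+1$ sets with $f=0$ and size $j<\ell$. For fixed $r$, let $P^{(r)}$ be the sum of the $P^J$ with $f=0$ and $|J|\le r$. The triangle inequality gives

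$$\|P_{uv}-P^{(r)}_{uv}\|_2\le C\sum_{j>r}(j+1)q^{j/2}+O(\ell^5/\sqrt N),\qquad \|P^{(r)}_{uv}\|_2\le C,\tag{7}$$

with $C$ independent of $r$.

*Part 2.* Take $r=0$. By (4) and (7), each sign is wrong with probability $O(1/d+\ell^{10}/N)=o(d_*^{-1/2})$. Markov's inequality finishes this part.

*Part 1.* Fix $r$, and let $n_{ab}$ count the $E_1$ edges joining $a$ and $b$. Each term $Q_\xi$ of $P^{(r)}_{uv}$ depends only on the pairs along two paths, starting at $u$ and $v$, of total length at most $r$. It is bounded by a constant times the product of $n_{ab}+2D/N$ over these pairs. The first four moments of each such factor are $O(1/N)$.

Now expand the covariance of the entries $(u,v)$ and $(u',v')$ of $P^{(r)}$, or of their squares. A term involving $h$ distinct pairs is $O(N^{-h})$. Every component of the graph formed by these pairs contains one of the roots $u,v,u',v'$, so the graph has at most $h$ other nodes. Each of the finitely many shapes therefore contributes $O(1)$.

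If the four roots are distinct, a term vanishes unless its two sides share a pair. In that case some component contains two roots, and there are at most $h-1$ other nodes. The covariance is then $O(1/N)$.

It follows that $s^\top P^{(r)}s$ and $\|P^{(r)}\|_F^2$ have variance $O(N^3)$. So whp $s^\top P^{(r)}s\ge3N^2/4$ and $\|P^{(r)}\|_F\le2CN$. By (7), $\limsup_n\Pr(\|P-P^{(r)}\|_F>N/4)$ tends to zero as $r\to\infty$. Hence whp

$$s^\top Ps\ge N^2/2,\qquad\|P\|_F\le(2C+1)N.$$

Thus some nonzero row $x$ satisfies $|\langle x,s\rangle|\ge c_1\sqrt N\|x\|$, where $c_1=1/(4C+2)$. Scale it so that $\|x\|^2=N$, and clip its entries to $[-L,L]$ with $L=2/c_1$. This changes $\langle x,s\rangle$ by at most $N/L$. The clipped vector is $L$ times the average of $\operatorname{sign}(x-a\mathbf 1)$ over $a\in[-L,L]$. Some threshold therefore gives $|\langle z,s\rangle|\ge c_1^2N/4$.

*Part 3.* The contributions of distinct paths to $P^{[\ell]}_{uv}$ are orthogonal to one another and to every other $P^J_{uv}$. In (5) with $J=[\ell]$, bound the last factor below by $1-\|\theta\|_\infty$. Then sum over $v_{\ell-1},\dots,v_1$ in turn; each sum is at least $N(1-|\bar s|)-2(\ell+1)$. Also $\int\tau^2\,\mathrm d\nu^{\otimes\ell}=\operatorname{tr}M^\ell\ge\rho^\ell$. This gives $\|P_{uv}\|_2^2=\Omega(Nq^\ell)$, whereas the mean is bounded by (4).

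*Computation.* We use color coding (Alon, Yuster and Zwick, 1995). Color the nodes independently and uniformly with $\ell+1$ colors. A path has distinct colors with probability $p_\ell\ge e^{-\ell-1}$. The sum over such paths, divided by $p_\ell$, is an unbiased estimate of $P_{uv}$ given the graph.

The upper bounds in (4) and (6) hold for every fixed subfamily of paths, so this estimate has second moment $O(p_\ell^{-2})$. Averaging $\lceil N/p_\ell^2\rceil$ independent colorings leaves an $L^2$ error of $O(N^{-1/2})$, so (7) still holds.

For each coloring, the sum is computed by dynamic programming over the two endpoints and the set of colors used. All operators act on the span of the observed $\phi_\sigma(t_e)$ and can be represented using its Gram matrix. Since $\ell=O(\varepsilon^{-1}\log N)$, the time is polynomial. ∎

Letting $\varepsilon\to0$, the threshold for these walks is $d\lambda^2=\rho$. For the plain TDLG, $(\sigma,g)=(\sigma_t,1)$, we always have $\lambda>0$. Indeed, $\langle\phi(t),S\phi(t)\rangle=\int k(t,\cdot)^2\,\mathrm d\delta$, and (3) applies to the Gaussian $k^2$.

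In the two-period, zero-variance setting of Chanpuriya et al., let $\theta_i=2\alpha_i-1$ and let $\gamma$ be the decay between the periods. Diagonalizing two $2\times2$ matrices turns $d\lambda^2>\rho$ into

$$\Delta\Big(|\theta_1+\theta_2|+\sqrt{(\theta_1-\theta_2)^2+4\gamma^2\theta_1\theta_2}\Big)^2>4(1+\gamma^2).$$

When $\theta_2=-\theta_1$, this reads $\Delta\theta_1^2(1-\gamma^2)>1+\gamma^2$, whereas $d\chi>1$ reads $2\Delta\theta_1^2>1$. So in this case plain walks succeed at bounded degree, but their threshold is at least twice the optimal one. This is why Method I learns signed weights $g$.

We can now state the main result.

**Theorem 4.3 (TDLG Embedding Recovers Communities Optimally).** *Sample a TSBM with $\delta\ne0$, and let $X$ be its embedding at any fixed scale $\sigma_t$. Fix $\varepsilon\in(0,1)$. Methods I and II run in polynomial time, and their scores $y=((Xw)_u)_{u\in F}$ satisfy the following.*

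**(a)** *If $d$ is fixed and $d\chi\ge1+\varepsilon$, there is $c>0$ such that whp Method I gives $y\ne0$ and*
$$\Big|\sum_{u\in F}s_uy_u\Big|\ge c\sqrt{|F|}\,\|y\|.$$

**(b)** *If $d\to\infty$, then whp Method II gives a vector $w$ with $O(n)$ nonzero entries. Up to a global sign, $\operatorname{sign}y$ misclassifies at most a fraction $e^{-(1-\varepsilon)dI}$ of $F$. If $(1-\varepsilon)dI\ge\log n$, then $1/\eta$ such hyperplanes recover all $n$ labels whp.*

*Conversely, let $s$ be a uniformly random balanced labeling. Let $\hat s$ be any estimator that sees the whole temporal graph and knows the parameters.*

**(c)** *If $d$ is fixed, $d\chi\le1$ and $\|\hat s\|\le\sqrt n$, then $\langle\hat s,s\rangle/n\to0$ in probability.*

**(d)** *If $d\to\infty$, $dI\le(1-\varepsilon)\log n$ and $\hat s\in\{\pm1\}^n$, then whp $\hat s$ differs from each of $\pm s$ on more than $ne^{-(1+\varepsilon)dI}$ nodes.*

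The proof is in Appendix A. In (b), $X$ has order $dn$ columns, so the hyperplane uses a vanishing fraction of them. The order $n$ cannot be reduced. Any $o(n)$ columns chosen from the training graph have $o(n)$ endpoints. A test node of either community is adjacent to none of these with probability $e^{-o(d)}$, and its row then vanishes on those columns.

## 5 Related Work

**Labeled block models.** The quantities $\chi$ and $I$ are not new. Heimlicher, Lelarge and Massoulié (2012) conjectured the threshold $d\chi=1$. Lelarge, Massoulié and Xu (2015) proved impossibility below it, and Stephan and Massoulié (2020, Proposition 2) attained it using the true weight $\theta$. The exponent $dI$ and the exact recovery threshold appear in Jog and Loh (2015), Yun and Proutière (2016), and Xu, Jog and Loh (2020). Avrachenkov, Dreveton and Leskelä (2020) treat general interaction spaces. Several of these works allow more communities or distributions that vary with $n$, which we do not. Parts (c) and (d) adapt known limits to the fixed edge counts of the TSBM, using ideas from Banks et al. (2016) and Abbe, Bandeira and Hall (2016). Our contributions are parts (a) and (b) and Proposition 4.2.

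**Walks.** Recovery from path counts goes back to Massoulié (2014) and Mossel, Neeman and Sly (2018). Hopkins and Steurer (2017) combine centered self-avoiding walks with color coding, and we follow that plan. Liu, Mohanty and Raghavendra (2021) use finite-dimensional matrix weights derived from a known model. Our weights are operators on a possibly infinite-dimensional space, and the case $\sigma=\infty$ gives the usual scalar criterion.

**Line graphs and kernels.** Lubberts et al. (2021) study the spectra of line graphs of static block models, and Chen, Li and Bruna (2019) use line graphs in supervised neural networks. Our statistic $\hat h_z$ is a kernel mean embedding, as in Gretton et al. (2012). The value in Method II is based on the exponential loss, whose minimizer is half the log-odds (Friedman, Hastie and Tibshirani, 2000). Splitting the graph and refining a rough labeling is standard; see Abbe and Sandon (2015).

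## 6 Conclusion

On a sampled TSBM, linear functions of the TDLG node embedding achieve the same recovery thresholds and error exponent as the best estimator that knows the model. This holds at every fixed decay scale and for arbitrary time distributions. At growing degree, order $n$ features are sufficient and necessary.

The exponent of our running time grows as $1/\varepsilon$, so a fast learner with the same guarantees would be useful. We have also not determined the best correlation that a hyperplane can achieve at bounded degree.

## References

- E. Abbe, A. Bandeira, G. Hall (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*.
- E. Abbe, C. Sandon (2015). Recovering communities in the general stochastic block model without knowing the parameters. arXiv:1506.03729.
- N. Alon, R. Yuster, U. Zwick (1995). Color-coding. *J. ACM*.
- K. Avrachenkov, M. Dreveton, L. Leskelä (2020). Community recovery in non-binary and temporal stochastic block models. arXiv:2008.04790.
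- J. Banks, C. Moore, J. Neeman, P. Netrapalli (2016). Information-theoretic thresholds for community detection in sparse networks. *COLT*.
- S. Chanpuriya, R. Rossi, S. Kim, T. Yu, J. Hoffswell, N. Lipka, S. Guo, C. Musco (2023). Direct embedding of temporal network edges via time-decayed line graphs. *ICLR*; arXiv:2210.00032.
- Z. Chen, X. Li, J. Bruna (2019). Supervised community detection with line graph neural networks. *ICLR*; arXiv:1705.08415.
- J. Friedman, T. Hastie, R. Tibshirani (2000). Additive logistic regression. *Ann. Statist.*
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola (2012). A kernel two-sample test. *JMLR*.
- S. Heimlicher, M. Lelarge, L. Massoulié (2012). Community detection in the labelled stochastic block model. Preprint.
- S. Hopkins, D. Steurer (2017). Efficient Bayesian estimation from few samples. *FOCS*.
- V. Jog, P.-L. Loh (2015). Information-theoretic bounds for exact recovery in weighted stochastic block models using the Renyi divergence. arXiv:1509.06418.
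- M. Lelarge, L. Massoulié, J. Xu (2015). Reconstruction in the labeled stochastic block model. arXiv:1502.03365.
- S. Liu, S. Mohanty, P. Raghavendra (2021). On statistical inference when fixed points of belief propagation are unstable. *FOCS*.
- Z. Lubberts, A. Athreya, Y. Park, C. Priebe (2021). Random line graphs and edge-attributed network inference. arXiv:2103.14726.
- L. Massoulié (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.
- E. Mossel, J. Neeman, A. Sly (2018). A proof of the block model threshold conjecture. *Combinatorica*.
- L. Stephan, L. Massoulié (2020). Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408.
- M. Xu, V. Jog, P.-L. Loh (2020). Optimal rates for community estimation in the weighted stochastic block model. *Ann. Statist.*; arXiv:1706.01175.
- S.-Y. Yun, A. Proutière (2016). Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*.

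## A Appendix

Apart from computing walk matrices, both methods take only polynomially many sums and greedy matchings. This gives the running time.

For (a) and (b), we analyze the learner in the Poisson model and transfer the conclusions by Lemma 4.1. We then condition on all draws inside $T$ and on the learner's randomness. In each class of the TSBM, the remaining *test draws* are independent and uniform among the pairs of that class that meet $F$. Their number deviates from its unconditional mean, which has order $dn$, by $O_P(\sqrt{dn})$.

### A.1 Proof of Theorem 4.3(a)

*The list contains a good labeling.* For $\sigma=\infty$, we have $\lambda^2/\rho=(\int g\,\mathrm d\delta)^2/\int g^2\,\mathrm d\nu$. This tends to $\chi$ as $g\to\theta$ in $L^2(\nu)$. The functions $g_j$ approximate $\theta$ arbitrarily well in this norm, by regularity of Borel measures. Also

$$D_1\chi\ge(1-4\eta)(1+\varepsilon)-o(1)\ge1+0.6\varepsilon-o(1).$$

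So some fixed $g_j$ has $q\le1/(1+\varepsilon/2)$ for large $n$. Write $r_z=\langle z,s\rangle/N$. By Proposition 4.2, whp some listed $z$ has $|r_z|\ge c_0$, for a constant $c_0>0$.

*The selected labeling is good.* Let $h_0=\int\phi\,\mathrm d\delta$, which is nonzero by (3). Condition on the list and on $|E_2|$, which is $\Omega(N)$ whp. The summands of $\hat h_z$ are independent and have norm at most $4$. Since $\sum_az_a^\circ=0$, their mean is

$$\frac{\sum_{a<b}z_a^\circ z_b^\circ\int\phi\,\mathrm d(\nu+s_as_b\delta)}{\sum_{a<b}(1+s_as_b\delta(\mathbb R))}=r_z^2h_0+o(1),$$

uniformly in $z$. The expected distance of $\hat h_z$ from this mean is $O(N^{-1/2})$. By McDiarmid's inequality, the distance exceeds $N^{-1/4}$ with probability $e^{-\Omega(\sqrt N)}$.

The list has $O(N^2\log N)$ members, so whp $\hat h_z=r_z^2h_0+o(1)$ for all of them. This holds in norm, and hence uniformly as a function of time. The selected $z$ therefore has $|r_z|\ge c_0-o(1)$.

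*The weights carry the signal.* Since $h_0(t)=\int k(t,\cdot)\,\mathrm d\delta$,

$$\Gamma:=\frac1N\sum_{v\in T}s_v\int\psi_v\,\mathrm d\delta=\frac1N\sum_{f=\{a,b\}\in E_3}(z_a+z_b)(s_a+s_b)\,\hat h_z(t_f)h_0(t_f).$$

Only pairs with $s_a=s_b$ contribute, and $\sum_{a<b}(z_a+z_b)(s_a+s_b)=N^2(r_z+o(1))$. Given $z$ and $\hat h_z$, the summands are bounded and $E_3$ is Poisson, so $\Gamma$ has variance $O(1/N)$. Thus whp

$$\Gamma=D_3r_z^3\int h_0^2\,\mathrm d(\nu+\delta)+o(1).$$

The integral is positive, because $\int h_0\,\mathrm d\delta=\|h_0\|^2>0$ and $\nu+\delta\ge(1-\|\theta\|_\infty)\nu$. So $|\Gamma|=\Omega(1)$.

Moreover $|w_f|\le8$. Whp the training degrees are at most $\log N$, and their squares sum to $O(N)$. Hence

$$\max_v\|\psi_v\|_\infty=O(\log n),\qquad\sum_v\|\psi_v\|_\infty^2=O(n).\tag{8}$$

*The test nodes.* By (1) and (8), adding or deleting one test edge changes each of $\sum_Fs_uy_u$ and $\sum_Fy_u^2$ by $O(\log^2n)$. Replacing the numbers of test draws by independent Poisson counts changes at most $n^{2/3}$ edges whp. Both sums then change by $o(n)$, so we may take the test edges to be Poisson with intensity (2).

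The Poisson Poincaré inequality bounds a variance by the integral, against the intensity, of the expected squared effect of adding one point. Both sums therefore have variance $O(n\log^4n)$.

Given $\deg u$, the neighbor–time pairs $(v,t)$ at $u$ are independent, with law $(\nu+s_us_v\delta)(\mathrm dt)/(n-1-\delta(\mathbb R))$. By (1),

$$\mathbb Ey_u=\kappa(\Gamma_0+s_u\Gamma),\qquad\Gamma_0=\frac1N\sum_{v\in T}\int\psi_v\,\mathrm d\nu=O(1),$$

where $\kappa\to(1-\eta)(1-e^{-d})$ does not depend on $u$. Jensen's inequality and (8) give $\mathbb Ey_u^2=O(1)$. Since $\sum_Fs_u=o(n)$, whp

$$\sum_{u\in F}s_uy_u=\kappa|F|\Gamma+o(n),\qquad\sum_{u\in F}y_u^2=O(n).$$

This proves (a). ∎

### A.2 Proof of Theorem 4.3(b)

By Proposition 4.2, after replacing $s$ by $-s$ if necessary, $z$ agrees with $s$ on all but $N/\sqrt{d_*}$ nodes whp. For a vector $w$ and $x=\pm1$, define

$$I_x(w)=\frac1N\sum_{v\in T}\int\big(1-e^{-x\psi_v}\big)\,\mathrm d(\nu+xs_v\delta).$$

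For a bounded function $h$, define

$$\mathcal I(h)=1-\frac12\int\big[(1+\theta)e^{-h}+(1-\theta)e^h\big]\,\mathrm d\nu.$$

The arithmetic–geometric mean inequality gives $\mathcal I(h)\le I$, with equality at the bounded function $h^*=\operatorname{artanh}\theta$. Therefore

$$\min_xI_x(w)\le\frac{I_1(w)+I_{-1}(w)}2=\frac1N\sum_v\mathcal I(s_v\psi_v)\le I.\tag{9}$$

*The kernel can approximate $h^*$.* Let $\Sigma=\operatorname{supp}\nu$. The span of $\{k(\cdot,\tau):\tau\in\Sigma\}$ is dense in $C_0(\Sigma)$. Otherwise a nonzero finite signed measure $\zeta$ on $\Sigma$ would annihilate it. Then $\|\int\phi\,\mathrm d\zeta\|^2=\iint k\,\mathrm d\zeta\,\mathrm d\zeta=0$, contradicting (3).

Also, $h^*$ is an $L^1(\nu)$ limit of uniformly bounded functions in $C_0(\Sigma)$. So there is a finite sum

$$h=\sum_i\beta_ik(\cdot,\tau_i)\quad\text{with}\quad\mathcal I(h)>(1-\eta/4)I,$$

where the $\tau_i\in\Sigma$ are distinct and the $\beta_i$ are rational. Choose short disjoint rational intervals $\Omega_i\ni\tau_i$. This defines a fixed template, and $(\nu+\delta)(\Omega_i)>0$ for every $i$.

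*Its matchings cover almost all nodes.* Fix $b>0$, and suppose that matching $i$ misses $4bN$ nodes. At least $bN$ of these have the same value of $(z_v,s_v)$. By maximality, they span no $E_3$ edge with time in $\Omega_i$. For a given set of $\lceil bN\rceil$ nodes in one community, this has probability

$$\exp\left(-\binom{\lceil bN\rceil}2\frac{D_3}N(\nu+\delta)(\Omega_i)\right)=e^{-\omega(N)}.$$

A union bound over at most $2^N$ sets shows that whp all but $o(N)$ nodes are covered by every matching.

The kernel is $1/\sigma_t$-Lipschitz. So each covered node with $z_v=s_v$ satisfies

$$\|\psi_v-s_vh\|_\infty\le\sigma_t^{-1}\sum_i|\beta_i|\,|\Omega_i|.$$

Every node satisfies $\|\psi_v\|_\infty\le\sum_i|\beta_i|$. If all $\psi_v$ equaled $s_vh$, then both $I_x(w)$ would equal $\mathcal I(h)+O(|\bar s|)$. Hence, for sufficiently short intervals, whp

$$\min_xI_x(w)\ge(1-\eta/2)I.\tag{10}$$

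*The selected template is good.* Condition on $z$ and $E_3$. Every template considered has $e^{|\psi_v|}\le\log d_*$. By (2),

$$\mathbb E\widehat I_x=\frac2{N^2}\sum_{a:z_a=x}\sum_{b\ne a}\int\big(1-e^{-x\psi_b}\big)\,\mathrm d(\nu+s_as_b\delta)=I_x(w)+O\big((d_*^{-1/2}+N^{-1/4})\log d_*\big).$$

Its variance is $O(\log^2d_*/N)$. By Chebyshev's inequality and a union bound, whp $\widehat I_x=I_x(w)+o(1)$ for all templates considered.

By (9) and (10), the fixed template passes the selection rule. So the selected template comes no later in the enumeration, and it has boundedly many intervals and bounded coefficients. Hence $w$ has $O(n)$ nonzero entries and $\max_v\|\psi_v\|_\infty=O(1)$. Moreover,

$$\min_xI_x(w)\ge(1-\eta)(1-\eta/2)I-o(1)\ge(1-2\eta)I.$$

*The test nodes.* Fix $u\in F$ and let $x=s_u$. Let $m_j$ be the number of test draws in class $j$. For one such draw, consider the variable that equals $e^{-x\psi_v(t)}-1$ if the draw joins $u$ to some $v$ at time $t$, and zero otherwise. Its mean $a_j$ is $O(1/n)$. By (1) and independence,

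$$\Pr(xy_u\le0)\le\mathbb E\exp\Big(-x\sum_{e=\{u,v\}}\psi_v(t_e)\Big)=\prod_j(1+a_j)^{m_j}\le\exp\Big(\sum_jm_ja_j\Big).$$

Replacing each $m_j$ by its unconditional mean changes the exponent by $o(d)$. By (2), the exponent is therefore

$$-\frac{dN}nI_x(w)+o(d)\le-(1-3\eta-o(1))\,dI.$$

Since $3\eta<\varepsilon$, Markov's inequality gives the claimed error fraction whp.

For exact recovery, partition $[n]$ at random into $1/\eta$ nearly equal test sets, and run Method II for each. Whp each run makes at most $|F|/n<1$ errors, with the same global sign as its labeling $z$. Any two of these labelings share $(1-2\eta)n+O(1)$ nodes, and each has $o(n)$ errors. The sign of their inner product on the shared nodes therefore aligns the runs. ∎

### A.3 Proof of Theorem 4.3(c) and (d)

The TSBM is the Poisson model conditioned on the class sizes. When $d=O(\log n)$, this event has probability $n^{-O(1)}$, the same for every balanced $s$. It thus suffices to show that an estimator succeeds with probability $n^{-\omega(1)}$ in the Poisson model. We may condition on the estimator's internal randomness.

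*Part (c).* Let $\mathbb E_0$ refer to the model with intensity $(d/n)\nu$ on every pair. Let $L_s$ be the likelihood ratio of labeling $s$ against this model. If $\langle s,s'\rangle=xn$, the Poisson exponential formula gives

$$\mathbb E_0L_sL_{s'}=\exp\Big(\frac{d\chi}n\sum_{a<b}s_as_bs'_as'_b\Big)\le e^{nx^2/2}.$$

For independent balanced $s,s'$, each value of $x$ has probability at most $(n+1)e^{-n(x^2/2+x^4/12)}$. This is the Chernoff bound for independent signs, after conditioning on balance.

Fix $\beta>0$ and put $Z=\mathbb E_s[L_s\mathbf 1\{\langle s,\hat s\rangle\ge\beta n\}]$, so that $\Pr(\langle s,\hat s\rangle\ge\beta n)=\mathbb E_0Z$. When $Z>0$, consider the probability distribution on $s$ proportional to this integrand. Its mean has squared norm at least $\beta^2n$. Two independent samples from it therefore have $x\ge\beta^2/2$ with probability at least $\beta^2/2$. Consequently

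$$\frac{\beta^2}2\,\mathbb E_0Z^2\le\mathbb E_{s,s'}\big[\mathbf 1\{x\ge\beta^2/2\}\,\mathbb E_0L_sL_{s'}\big]\le(n+1)^2e^{-n\beta^8/192}.$$

So $\mathbb E_0Z$ is exponentially small. The same argument applies to $-\hat s$.

*Part (d).* Since $1\pm\theta=\sqrt{1-\theta^2}\,e^{\pm h^*}$, the log-likelihood of a balanced labeling is $\sum_{e=\{a,b\}}s_as_bh^*(t_e)$ plus a term independent of the labeling. Put

$$K_0=ne^{-(1+\varepsilon)dI},\qquad K=\big\lceil ne^{-(1+\varepsilon/2)dI}\big\rceil\ge n^{\varepsilon/2}.$$

Given $s$, fix a set $\Lambda$ with $\lfloor n/d^2\rfloor$ nodes from each community. For $u\in\Lambda$, let

$$R_u=\sum_{e=\{u,v\},\,v\notin\Lambda}s_us_vh^*(t_e).$$

These are independent compound Poisson variables, with $\log\mathbb Ee^{-aR_u}=-d(1-|\Lambda|/n)\,\mathcal I(ah^*)$. The function $a\mapsto\mathcal I(ah^*)$ is smooth and strictly concave, with maximum $I$ at $a=1$. Cramér's theorem gives $\Pr(R_u\le0)=e^{-(1+o(1))dI}$.

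The expected number of such nodes in each community is much larger than $K$. So with probability $1-e^{-\Omega(K)}$, we can choose $2K$ of them in each community. This choice is independent of the edges inside $\Lambda$. The number of those edges that touch a chosen node is Poisson with mean $O(K/d)$, so it is at most $K/2$ with probability $1-e^{-\Omega(K)}$. At least $K$ chosen nodes in each community then have no edge inside $\Lambda$.

Form $K$ pairs of these nodes across the communities. Swapping the labels in any subset of the pairs preserves balance. It changes the log-likelihood by $-2\sum R_u\ge0$, summed over the swapped nodes. Thus, with probability $1-e^{-\Omega(K)}$, the true labeling has posterior probability at most $2^{-K}$.

At most $2(en/K_0)^{K_0}=e^{o(K)}$ labelings lie within Hamming distance $K_0$ of $\pm\hat s$. The probability that $s$ is one of them is therefore at most

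$$e^{-\Omega(K)}+2^{-K}e^{o(K)}=n^{-\omega(1)}.$$

This proves (d). ∎
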